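# Learning Gilbert–Elliott channels: logarithmic regret ends at two channels, myopic sensing at three

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is about learning in a classical restless bandit: $K$ two-state *Gilbert–Elliott channels* with unknown transition probabilities, of which one is sensed at each step. Regret is measured against the optimal switching policy. We determine for which $K$ logarithmic regret is achievable on every instance. For $K=2$, we give an algorithm that needs no prior knowledge and has regret $O(\log T)$ on every instance, without any gap, uniqueness or correlation assumption. For $K\ge3$, no algorithm is consistent: for every algorithm and every $f\to\infty$, some fixed instance with positively correlated channels forces regret above $\sqrt T/f(T)$ infinitely often. We also disprove the conjecture that myopic sensing maximizes the average reward of identical channels, on which the existing guarantees for more than three identical channels rest. It fails for every $K\ge4$.

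## 1 Introduction

Restless bandits model sequential decisions in which the options keep evolving whether or not they are chosen. Their standard example comes from opportunistic spectrum access, where (1) every arm is a channel that moves between OFF and ON as a Markov chain; and (2) the controller only sees the channel that it pulls. Since past observations predict future states, a policy that switches channels can earn much more than the best single channel.

We are interested in the cost of not knowing the transition probabilities. By *regret* we mean the loss against the best policy that knows them, also called *strong* or *strict* regret. In stochastic bandits, the regret is of order $\sqrt T$ in the worst case but only $O(\log T)$ on each fixed instance (Lai and Robbins, 1985). Whether Gilbert–Elliott channels behave in the same way has been studied since Dai et al. (2011) and Nayyar et al. (2011). In this paper, we show that the answer depends on the number of channels.

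### 1.1 Related work

**Planning with known channels.** For identical channels, the *myopic* policy pulls the channel that is most likely to be ON. Zhao et al. (2008) describe its structure and prove that it is optimal for $K=2$. Ahmad et al. (2009) extend optimality to $K=3$, and to all $K$ under positive correlation. They also give a finite-horizon counterexample with four negatively correlated channels. That example does not decide the average-reward case, in which optimality remained conjectured (Dai et al., 2011, Section II-A and Remark 1).

**Learning with unknown channels.** Existing results differ by the instances that they cover.

- *Identical channels.* Dai et al. (2011) obtain regret $O(f(T)\log T)$, for any $f\to\infty$, when $K\in\{2,3\}$. For larger $K$, their guarantee is relative to the myopic policy.
- *Non-identical channels.* Nayyar et al. (2011) treat two positively correlated channels through a countable family of threshold policies. Their regret is nearly logarithmic, but relative to an $\epsilon$-optimal policy. This is the closest work to our upper bound, and we reuse the idea of such a family.
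- *General restless bandits.* Ortner et al. (2012) obtain regret $\widetilde O(\sqrt T)$, and a minimax lower bound $\Omega(\sqrt T)$ on instances that vary with $T$. Tekin and Liu (2011) obtain logarithmic or nearly logarithmic regret under positive transition probabilities and further conditions on the optimal policy. Barak et al. (2026) obtain logarithmic regret relative to the myopic policy under a uniform gap assumption. Our lower bound holds on a fixed instance and shows that positivity alone is not enough.

**Techniques.** Testing a countable list of closed hypotheses in a fixed order goes back to Cover (1973) and Dembo and Peres (1994). Lower bounds on a fixed instance are known as individual lower bounds (Antos and Lugosi, 1998). We obtain ours from a two-point argument and Baire's theorem, both standard. The main work is to construct channels to which they apply.

### 1.2 Contributions and outline of the paper

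Section 2 introduces the model. In Section 3, we disprove the myopic conjecture for every $K\ge4$ (Theorem 2). In Section 4, we show that three channels rule out every regret exponent below $1/2$ (Theorem 3). We then design an algorithm, `SEP`, with logarithmic regret on every pair of channels (Theorem 5). Complete proofs are in the appendices.

## 2 Learning Gilbert–Elliott channels

### 2.1 Channels, beliefs and regret

Channel $a\in\{1,\dots,K\}$ is a Markov chain $X_a(t)$ on $\{0,1\}$. It moves to $1$ with probability $p_a$ from state $0$, and with probability $q_a$ from state $1$. The channels are independent of each other and unaffected by the controller. An *instance* is $\theta=(p_a,q_a)_a\in\Theta:=(0,1)^{2K}$, and distances are in the maximum norm. Write

$$\lambda_a:=q_a-p_a,\qquad \omega_a:=\frac{p_a}{1-\lambda_a},\qquad P_a^n(s):=\omega_a+(s-\omega_a)\lambda_a^n,\qquad P_a^\infty(s):=\omega_a .$$

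Thus $P_a^n(s)$ is the probability of being in state $1$, $n$ steps after being in state $s$. The channel is *positively correlated* if $\lambda_a>0$.

At time $t\ge1$, the controller pulls a channel $A(t)$, then observes and earns $R(t):=X_{A(t)}(t)$. The states at time $0$ are arbitrary and revealed. If channel $a$ was last seen $n$ steps ago in state $s$, its *belief* is $y_a=P_a^n(s)$, and pulling it is a pull of *type* $(a,s,n)$. Given the observations, the current states are independent with means $y_a$.

Let $V^*(T;\theta)$ be the largest expected reward over $T$ steps of a controller that knows $\theta$. The regret of an algorithm is

$$\mathrm{Reg}(T;\theta):=V^*(T;\theta)-\mathbf E_\theta\Big[\sum_{t=1}^TR(t)\Big].$$

An algorithm is *consistent* if $\mathrm{Reg}(T;\theta)=o(T^\epsilon)$ for all $\theta\in\Theta$ and $\epsilon>0$.

### 2.2 Bias functions and pseudo-regret

Given a number $g$ and a bounded function $h$ of the beliefs, the *gap* of channel $a$ is

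$$\Delta(y,a):=g+h(y)-y_a-\mathbf E[h(y')\mid y,a],$$

where $y'$ is the next belief vector. The pair $(g,h)$ solves the *Bellman equation* if $\min_a\Delta(y,a)=0$ for all $y$. We write $\Delta_t:=\Delta(y(t),A(t))$ and call $\sum_{t\le T}\Delta_t$ the *pseudo-regret*. The following facts are standard and are proved in Appendix A for completeness.

**Proposition 1 (Regret and pseudo-regret).** *The Bellman equation has a solution on $[0,1]^K$ such that $h(0)=0$ and $h$ is convex and $(1-|\lambda_a|)^{-1}$-Lipschitz in each coordinate $y_a$. For every bounded solution and every controller,*

$$Tg-\mathbf E\sum_{t\le T}R(t)=\mathbf E\sum_{t\le T}\Delta_t+\mathbf E\,h(y(T+1))-h(y(1)). \tag{1}$$

*Consequently $g=\lim V^*(T;\theta)/T$ and $|\mathrm{Reg}(T;\theta)-\mathbf E\sum_{t\le T}\Delta_t|\le2\,\mathrm{sp}(h)$, where $\mathrm{sp}(h):=\sup h-\inf h$.*

We call $g$ the *optimal gain*, and a function $h$ with the listed properties a *bias function*. Equation (1) and its consequences only require a bounded solution on the reachable beliefs.

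## 3 Why comparing to the myopic policy is not enough

In this section, all channels have the same parameters $(p,q)$. We write $g_{\rm my}$ for the long-run average reward of the myopic policy.

**Theorem 2 (Myopic sensing is suboptimal).** *For every $K\ge4$, there is a non-empty open set of parameters $(p,q)$, with $q<p$, on which $g_{\rm my}<g$.*

Together with the results of Zhao et al. (2008) and Ahmad et al. (2009), this shows that myopic sensing is average-optimal for all $(p,q)$ if and only if $K\le3$. A learner whose average reward converges to $g_{\rm my}$, such as that of Dai et al. (2011), has linear regret on these instances.

*Proof sketch (see complete proof in Appendix B).* Take channels that alternate almost deterministically. From time to time they are all in phase, and the controller waits for one of them to change phase. The myopic policy then pulls each channel twice in a row, which is a slow way to search. We move one of the repeated pulls to the second most promising channel. When that channel has changed phase, this loses one reward immediately and saves $K-2$ later. ∎

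## 4 Regret bounds for non-identical channels

### 4.1 A square-root lower bound for three channels

**Theorem 3 (Lower bound, three or more channels).** *Let $K\ge3$. There is a Lipschitz curve $(\theta_\alpha)_{\alpha\in[2,3]}$ of instances with positively correlated channels that has the following property. For every algorithm and every positive function $f\to\infty$, the set of $\alpha$ such that*

$$\mathrm{Reg}(T;\theta_\alpha)>\frac{\sqrt T}{f(T)}\quad\text{for infinitely many }T$$

*is a dense $G_\delta$ subset of $[2,3]$. In particular, no algorithm is consistent.*

The algorithm may know the curve, so that a single real number is unknown. The exponent $1/2$ matches the upper bound of Ortner et al. (2012).

*Proof sketch (see complete proof in Appendix C).* Channel 3 keeps the controller busy for random durations. In between, the controller chooses between channels 1 and 2. We tune these two so that they are exactly equally attractive when nothing is known about their states. The choice is then decided by what remains of old observations, which is of order $\lambda_1^{n_1}$ and $\lambda_2^{n_2}$. With $\lambda_2=\lambda_1^\alpha$, the optimal action changes near $\alpha=n_1/n_2$. These changes are dense, and each one forces regret of order $\sqrt T$ in its vicinity. ∎

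### 4.2 An elimination algorithm for two channels: `SEP`

Let $K=2$, and let $b$ always denote the channel other than $a$. Once both channels have been pulled, the controller's information is a tuple $(a,s,s',m)$. It means that the previous pull was on $a$ and showed $s$, while $b$ was last seen $m\ge2$ steps ago in state $s'$.

Two difficulties arise. The positive gaps may accumulate at zero as $m\to\infty$. Moreover, a channel may be useless on the true instance but useful on arbitrarily close ones, so it has to be sampled at a vanishing cost. Plans address both.

**Plans.** A *static plan* pulls one channel forever. A *dynamic plan* of depth $d\ge2$ consists of two *trigger states* $s_1,s_2\in\{0,1\}$ and a *table* that maps every tuple to "stay" or "switch". We require that:

- (P1) the table takes the same value at $m$ and $m+2$ whenever $m\ge d$;
- (P2) for each $a$, the table switches from $a$ to $b$ at some tuple, or it stays at $(b,s,s_a,2)$ for some $s$.

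There are countably many plans. Given an integer $L$, a dynamic plan is run in *stages* $n=d+2,d+3,\dots$, and stage $n$ lasts $n^2L$ steps. In stage $n$ the controller follows the table, except that it always switches at $(a,s_a,s',m)$ when $m\ge n$. We call this exception a *timeout*.

A dynamic plan *fits* $\theta$ if some bias function of $\theta$ gives zero gap to all actions of the table and, for each $a$, to pulling $b$ at the beliefs $(y_a,y_b)=(P_a^1(s_a),\omega_b)$. Let $\mathcal O_a$ be the interior of $\{\theta:g=\omega_a\}$.

**Proposition 4 (Plans cover all instances).** *Every $\theta\notin\mathcal O_1\cup\mathcal O_2$ is fitted by a dynamic plan. The set of instances fitted by a given plan is closed in $\Theta$.*

The proof is deferred to Appendix D.1.

**What a plan reveals.** A plan need not observe one-step transitions. For $(m_0,m_1)\in\{1,\dots,d+1,\infty\}^2\setminus\{(\infty,\infty)\}$, consider the map

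$$\Phi_{m_0,m_1}(p_a,q_a):=\big(P_a^{m_0}(0),\,1-P_a^{m_1}(1)\big). \tag{2}$$

Its fibers are finite. Indeed, if its value is $(u,v)$, then $u,v>0$ and

$$\frac{u}{1-\lambda_a^{m_0}}+\frac{v}{1-\lambda_a^{m_1}}=1,$$

with $\lambda_a^\infty:=0$. The left side is a rational function of $\lambda_a$ that diverges as $\lambda_a\uparrow1$. So there are finitely many solutions, and each determines $\omega_a$.

Let $\mathcal S(d,r)$ be the set of instances such that, for both channels and all maps (2), the fiber through $(p_a,q_a)$ has no other point at distance at most $r$. Every instance is in $\mathcal S(d,r)$ for some rational $r>0$. This set is semialgebraic by the Tarski–Seidenberg theorem, so it is a countable union of compact sets. We fix such a decomposition.

**Candidates.** A *candidate* is a triple $(\pi,Z,r)$, with $r>0$ rational, of one of two kinds.

- The plan $\pi$ is static on $a$, and $Z$ is a closed ball of rational center and radius $r$. The concentric closed ball of radius $2r$ lies in $\mathcal O_a$.
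- The plan $\pi$ is dynamic of depth $d$, and $Z$ is the set of instances fitted by $\pi$ within one compact piece of $\mathcal S(d,r)$.

Enumerate the candidates as $(\pi_j,Z_j,r_j)_{j\ge1}$. By Proposition 4, the sets $Z_j$ are compact and cover $\Theta$.

> **Algorithm 1: Sequential Elimination of Plans (`SEP`), with horizon $T$.**
>
> Let $L:=\lceil\log T\rceil$. Discarding the first pull of each channel, maintain the number $N$ of pulls and the mean reward $\hat P$ of every type. Let $\mathcal C$ be the set of instances such that $|P_a^n(s)-\hat P|\le\sqrt{2L/N}$ for every observed type $(a,s,n)$.
>
> For $j=1,2,\dots$, until time $T$:
> 1. *Survey.* Pull each channel repeatedly, until each of the four types $(a,s,1)$ has $\lceil8L/r_j^2\rceil$ new samples.
> 2. Run $\pi_j$ for as long as $Z_j\cap\mathcal C\ne\emptyset$.

When the horizon is unknown, `SEP` restarts with horizons $2^{2^k}$, $k=1,2,\dots$, as in Auer and Ortner (2010).

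### 4.3 A logarithmic regret bound for `SEP`

**Theorem 5 (Upper bound, two channels).** *For $K=2$ and every $\theta\in\Theta$, `SEP` satisfies $\mathrm{Reg}(T;\theta)=O(\log T)$, with a constant that depends on $\theta$.*

The proof is in Appendix D.2. The order $\log T$ cannot be improved over $\Theta$, which contains the Bernoulli bandits (Lai and Robbins, 1985). Theorems 3 and 5 show that **logarithmic regret on every instance is achievable if and only if $K\le2$**. The same holds for consistency.

## 5 Conclusion

Two Gilbert–Elliott channels can always be learned at the logarithmic rate of stochastic bandits. With three, the best exponent that holds on every instance is $1/2$. With four identical channels, the myopic policy ceases to be optimal.

Two questions remain. First, `SEP` relies on an enumeration and on exact intersection tests, and we make no claim about its computational cost or its leading constant. Second, for $K\ge4$ identical negatively correlated channels, we do not determine the best instance-dependent regret.

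## Appendix A. Proof of Proposition 1: Regret and pseudo-regret

Let $\Lambda_a:=(1-|\lambda_a|)^{-1}$ and $\gamma\in(0,1)$. Suppose that $V$ is convex and $\Lambda_a$-Lipschitz in each $y_a$, and consider

$$Q_a(y):=y_a+\gamma y_aV(q_a,y'_{-a})+\gamma(1-y_a)V(p_a,y'_{-a}),\qquad y'_c:=p_c+\lambda_cy_c\quad(c\ne a).$$

This function is affine in $y_a$, with slope at most $1+|\lambda_a|\Lambda_a=\Lambda_a$ in absolute value. It is convex and $\Lambda_c$-Lipschitz in every other $y_c$. So $\max_aQ_a$ has the same properties as $V$, and by value iteration so does the discounted value $V_\gamma$. By the Arzelà–Ascoli theorem, $((1-\gamma)V_\gamma(0),V_\gamma-V_\gamma(0))$ has a uniform limit point $(g,h)$ as $\gamma\uparrow1$. It solves the Bellman equation.

Summing the definition of $\Delta_t$ gives (1). Gaps are non-negative, and a greedy controller makes them all zero. Hence $|V^*(T;\theta)-Tg|\le\mathrm{sp}(h)$, and the remaining claims follow. ∎

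## Appendix B. Proof of Theorem 2: Myopic sensing is suboptimal

When $q<p$, the passive update $y\mapsto p+(q-p)y$ is decreasing with values in $[q,p]$. So the myopic policy can be run by keeping the channels in a list sorted by decreasing belief (Zhao et al., 2008). It pulls the head of the list. After a $1$, it reverses the list. After a $0$, it keeps the head and reverses the rest. By symmetry, tie-breaking does not affect expected rewards.

Let $Z(t)\in\{0,1\}^K$ be the vector of current states in the order of the list. It is a Markov chain with positive transition probabilities. Hence there is a solution $W$ of the Poisson equation

$$g_{\rm my}+W(z)=z_1+\mathbf E[W(Z(t+1))\mid Z(t)=z]. \tag{B.1}$$

Take $p=1-\epsilon$ and $q=\epsilon$.

**Lemma B.1 (Effect of the order).** *As $\epsilon\to0$ with $K$ fixed:*

1. *$W(z)-W(z')=O(1)$ whenever $z'$ is a permutation of $z$;*
2. *$W(0,1,1,\dots,1)-W(1,0,1,\dots,1)=K-3+O(\epsilon)$.*

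*Proof.* Call a step a *slip* if some channel fails to change state. Call a pull a *miss* if it shows $0$ while some channel is in state $1$. Two facts hold in the absence of slips.

- If the head is in state $0$, the next two rewards are $0,1$. All states are then restored, and the list $(i_1,\dots,i_K)$ has become $(i_2,\dots,i_K,i_1)$.
- If the head is in state $1$ and the tail is in state $0$, the same is true at the next step.

So there are at most $K-1$ misses between consecutive slips.

Run two copies of the policy on the same channel trajectories, with initial lists that give $z$ and $z'$. Their rewards differ only when one of them misses. Let $\sigma$ be the first time at which all channels have the same state. Both copies have the same vector $Z(\sigma)$. By (B.1) and optional stopping, $W(z)-W(z')$ is therefore the expected difference of their rewards before $\sigma$.

The phase $X_a(t)+t\bmod2$ changes exactly when channel $a$ fails to change state. For small $\epsilon$, given a slip, any prescribed channel is the only one to do so with probability at least $1/(2K)$. Thus any $K$ successive slips bring all phases into agreement at some point with probability at least $(2K)^{-K}$. The expected number of slips before $\sigma$ is $O(1)$, which proves claim 1.

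For claim 2, let $z^i$ be the vector whose only $0$ is in position $i$. Two steps without slips have the following effect:

- $z^1$ becomes $z^K$, with rewards $0,1$;
- $z^i$ becomes $z^{i+1}$ for $2\le i<K$, with rewards $1,0$;
- $z^K$ returns to $z^K$, with rewards $1,1$.

After $2K$ steps without slips, the copies started from $z^1$ and $z^2$ are both at $z^K$. They have lost $1$ and $K-2$ rewards respectively. A slip occurs within these steps with probability $O(\epsilon)$, and the two final vectors are always permutations of each other. Claim 2 follows from (B.1) and claim 1. ∎

*Proof of Theorem 2.* Divide time into blocks of $2K$ steps, and modify the list policy as follows. If the first $2K-1$ rewards of a block are $0,1,0,\dots,1,0$, exchange the first two entries of the list before the last pull of the block. Given the earlier blocks, this happens with probability at least $\epsilon^{2K}$.

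Each pair of rewards $0,1$ rotates the list, so on this event every channel has been observed in the block. Just before the exchange, the entries of $Z$ are conditionally independent, with means

$$y_1=1-\epsilon,\qquad y_k=\tfrac12\big(1+(1-2\epsilon)^{2k-2}\big)\quad(2\le k\le K).$$

Hence $y_1>y_2$, and every $y_k$ is $1-O(\epsilon)$. By Lemma B.1, the exchange increases the conditional expectation of $W(Z)$ by

$$(y_1-y_2)\,\mathbf E\big[W(0,1,Z_3,\dots,Z_K)-W(1,0,Z_3,\dots,Z_K)\big]=(y_1-y_2)\big(K-3+O(\epsilon)\big).$$

For $K\ge4$, fix $\epsilon$ small enough that this is positive. Summing (B.1), the modified policy earns $Tg_{\rm my}+O(1)$ plus the expected sum of these increases, which is linear in $T$. So $g>g_{\rm my}$. The differences of $W$ and the beliefs are continuous in $(p,q)$, so the conclusion holds on a neighborhood of $(1-\epsilon,\epsilon)$. ∎

## Appendix C. Proof of Theorem 3: Regret lower bound

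Throughout Sections C.1 and C.2, the constants in $O(\cdot)$ are absolute. We first choose $\kappa>0$ small enough, and then $\eta>0$ small enough in terms of $\kappa$.

### C.1 The curve of instances

**The clock.** Channel 3, the *clock*, has $(p_3,q_3)=(\frac14,\frac34)$. Its belief $y$ always lies in $\{\frac14\}\cup[\frac38,\frac34]$. Let $\nu_{1/4}:=0$. For $y\ge\frac38$, let $\nu_y$ be the number of consecutive pulls of the clock, from belief $y$, up to and including the first $0$. Set $\tau:=1+\nu_{3/8}$. Channels $4,\dots,K$, if any, have parameters $(\frac1{20},\frac1{10})$.

**Channels 1 and 2.** Set $\lambda_1:=\eta$ and $\lambda_2:=\eta^\alpha$. The means $\omega_i(\alpha)$ are constructed below. We write $\{i,j\}=\{1,2\}$.

The information on channel $i$ is $\xi_i=(s,n)$, its last observed state and the age of that observation. We also allow $\xi_i=\infty$, meaning no information. The notation $\xi_i+k$ increases the age by $k$. Put

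$$\mu_i:=\lambda_i^n,\qquad x_i:=(s-\omega_i)\mu_i,\qquad w_i:=\mu_i\log(1/\mu_i),$$

all three being $0$ when $\xi_i=\infty$. The belief of channel $i$ is $\omega_i+x_i$. Note that $\mu_i\le\eta$ and $\mu_i\le w_i$, and that $\mu\log(1/\mu)$ is increasing on $[0,8\eta]$.

Given functions $v_i^s(\xi_j)$ of $\alpha$, for $s\in\{0,1\}$, define for $\xi=(\xi_1,\xi_2)$

$$\omega_i:=\frac{\frac13-v_i^0(\infty)}{1+v_i^1(\infty)-v_i^0(\infty)},$$

$$F_i(\xi):=(\omega_i+x_i)\big(1+v_i^1(\xi_j)\big)+(1-\omega_i-x_i)\,v_i^0(\xi_j)-\tfrac13,\qquad u:=\max\{F_1,F_2\}.$$

The choice of $\omega_i$ gives $F_1(\infty,\infty)=F_2(\infty,\infty)=0$. Below, $\partial$ is the almost-everywhere derivative in $\alpha$ at fixed $\xi$.

**Lemma C.1 (Balanced channels).** *There are Lipschitz functions $v_i^s(\xi_j)$ of $\alpha\in[2,3]$ such that*

$$v_i^s(\xi_j)=\mathbf E\,u(\xi'),\qquad\text{where }\xi'_i=(s,\tau),\ \ \xi'_j=\xi_j+\tau. \tag{C.1}$$

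*Moreover $\omega_i=\frac13+O(\kappa)$, $\partial\omega_i=O(\kappa)$, and*

$$F_i=x_i+O(\kappa)(\mu_1+\mu_2),\qquad\partial F_i=\partial x_i+O(\kappa)(w_1+w_2), \tag{C.2}$$

$$\mu_i>8\mu_j\ \Longrightarrow\ F_i-F_j\text{ has the sign of }x_i\text{ and }|F_i-F_j|\ge\mu_i/16. \tag{C.3}$$

*Proof.* Write $D_i^s(\xi_j):=v_i^s(\xi_j)-v_i^s(\infty)$. Let $\mathcal V$ be the set of families of Lipschitz functions with

$$|v_i^s(\infty)|\le\kappa,\qquad|\partial v_i^s(\infty)|\le\kappa,\qquad|D_i^s|\le\kappa\mu_j,\qquad|\partial D_i^s|\le\kappa w_j.$$

It is a non-empty, convex and compact subset of a countable product of copies of $C([2,3])$. We show that the right side of (C.1) maps $\mathcal V$ into itself.

Let $v\in\mathcal V$. The bounds on $\omega_i$ are immediate, and they give $\mu_i/4\le|x_i|\le\mu_i$. Since $\partial\mu_1=0$ and $\partial\mu_2=-w_2/\alpha$, we have $\partial x_i=O(w_i)$. The definition of $\omega_i$ yields

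$$F_i=x_i\big(1+v_i^1(\infty)-v_i^0(\infty)\big)+(\omega_i+x_i)D_i^1+(1-\omega_i-x_i)D_i^0. \tag{C.4}$$

This proves (C.2). If $\mu_i>8\mu_j$, then $|x_i|-|x_j|\ge\mu_i/8$, which proves (C.3). It also follows that $u=O(\mu_1+\mu_2)$ and $\partial u=O(w_1+w_2)$.

Let $\xi^{(j)}$ be $\xi$ with $\xi_j$ replaced by $\infty$. We claim that

$$u(\xi)-u(\xi^{(j)})=O(\mu_j),\qquad\partial\big(u(\xi)-u(\xi^{(j)})\big)=O(w_j). \tag{C.5}$$

By (C.4), both bounds hold with $F_1$ or $F_2$ in place of $u$. The first one passes to the maximum. For the second, there are two cases.

- On the open set of $\alpha$ where $\mu_i>8\mu_j$, (C.3) shows that one fixed index attains the maximum at both $\xi$ and $\xi^{(j)}$. The bound for that index applies.
- Elsewhere $w_i\le8w_j$, so $\partial u(\xi)$ and $\partial u(\xi^{(j)})$ are each $O(w_j)$.

Let $\tilde v$ be the right side of (C.1), with differences $\tilde D$. Then $\tilde v_i^s(\infty)=O(\eta)$ and $\partial\tilde v_i^s(\infty)=O(\eta\log\frac1\eta)$. Replacing $\xi_j$ by $\xi_j+\tau$ multiplies $\mu_j$ by at most $\eta$. It multiplies $w_j$ by at most $2\eta$, because $\mu_j\le\eta$. By (C.5), $\tilde D_i^s=O(\eta)\mu_j$ and $\partial\tilde D_i^s=O(\eta)w_j$. So $\tilde v\in\mathcal V$ for small $\eta$.

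Each coordinate of $\tilde v$ is a uniformly convergent series over the values of $\tau$, whose terms depend continuously on finitely many coordinates of $v$. So $v\mapsto\tilde v$ is continuous, and the Schauder–Tychonoff theorem gives a fixed point. ∎

This defines $\theta_\alpha$, through $p_i=\omega_i(1-\lambda_i)$ and $q_i=p_i+\lambda_i$. The curve is Lipschitz, and the transition probabilities of channels 1, 2 and 3 lie in $[\frac15,\frac45]$.

### C.2 Gaps and ties along the curve

Call a step *free* if the belief of the clock is $\frac14$.

**Lemma C.2 (Gaps).** *The instance $\theta_\alpha$ has a Bellman solution, bounded uniformly in $\alpha$, with the following gaps. At a free step, channel $i\in\{1,2\}$ has gap $u(\xi)-F_i(\xi)$. At any other step, the clock has gap $0$. All remaining gaps are at least $1/42$.*

*Proof.* Let $g:=\frac{11}{21}$, $h_0(\frac14):=0$, and $h_0(y):=\frac{40y-11}{21}$ for $y\ge\frac38$. Set

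$$h(y,\xi):=h_0(y)+\mathbf E\,u(\xi+\nu_y).$$

Pulling the clock, and skipping it for a reward of $\frac13$, respectively give

$$y+y\,h_0(\tfrac34)+(1-y)h_0(\tfrac14)-g=\frac{40y-11}{21},\qquad\tfrac13+h_0(\tfrac14+\tfrac y2)-g=\frac{20y-5}{21}.$$

For $y\ge\frac38$, the variable $\nu_y$ has the law of $1+\nu_{y'}$, where $y'$ is the belief after pulling the clock. So the clock has gap $0$.

At a free step, (C.1) shows that pulling $i$ gives an expected reward plus next value of $h$ equal to $F_i+\frac13+h_0(\frac38)=F_i+g$. So its gap is $u-F_i$.

Finally, $u=O(\eta)$. The clock therefore has gap $\frac1{21}+O(\eta)$ at a free step. Channels 1 and 2 have gap $\frac{20y-6}{21}+O(\kappa+\eta)$ when $y\ge\frac38$. Further channels have gap at least $\frac13-\frac1{10}-O(\eta)$. ∎

**Lemma C.3 (Dense transversal ties).** *Every non-empty open interval $J\subset[2,3]$ contains a point $\alpha_0$ with the following property. For some $n_2\ge2$, $n_1\ge n_2+2$ and $c>0$, the function $\varphi:=(F_1-F_2)((0,n_1),(0,n_2))$ satisfies*

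$$\varphi(\alpha_0-\delta)\ge c\delta\quad\text{and}\quad\varphi(\alpha_0+\delta)\le-c\delta\qquad\text{for all small }\delta>0.$$

*Proof.* Choose $n_2\ge2$ and $n_1$ with $(n_1\pm1)/n_2\in J$, so that $n_1>2n_2$. Here $x_1,x_2<0$ and $\mu_2/\mu_1=\eta^{\alpha n_2-n_1}$. By (C.3), $\varphi$ is positive at $(n_1-1)/n_2$ and negative at $(n_1+1)/n_2$. Let $\alpha_0$ be a zero in between.

By (C.2), $\varphi=\frac13(\mu_2-\mu_1)+O(\kappa)(\mu_1+\mu_2)$. So near $\alpha_0$ we have $\mu_1<2\mu_2$, and hence $w_1\le2w_2$. There, (C.2) gives

$$\partial\varphi=-\frac{\omega_2w_2}{\alpha}+O(\kappa)w_2\le-\frac{w_2}{24}.$$

Integrating proves the claim. ∎

### C.3 From ties to regret

Fix $J$, and take $\alpha_0,n_1,n_2,c$ from Lemma C.3.

**The tie cannot be avoided.** Consider a window of $\ell:=8+n_1$ steps, numbered $1,\dots,\ell$, and let $t':=\ell-n_2$. Let $E$ be the following event on the hidden trajectories:

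- within the window, the clock is in state $0$ exactly at times $5$, $7$, $t'-1$ and $\ell-1$;
- $X_1(6)=1$, $X_2(6)=0$, $X_1(8)=0$ and $X_2(t')=0$.

Whatever $\alpha$ and the past, $E$ has probability at least $\beta:=5^{-3\ell}$. Let $\Delta_0:=\min\{\frac1{42},\eta^{6+n_1}/16\}$. Suppose that $E$ holds and that all gaps paid in the window are smaller than $\Delta_0$.

By Lemma C.2, the controller pulls channel 1 or 2 at free steps and the clock otherwise. So the free steps after time 1 are exactly $6,8,t',\ell$. We follow them using (C.3).

- If channel 1 is pulled at time 6, then at time 8 we have $x_1>0$ and $\mu_1=\eta^2>8\mu_2$.
- If channel 2 is pulled at time 6, then at time 8 we have $x_2<0$ and $\mu_2\ge\eta^6>8\eta^7\ge8\mu_1$.

In both cases channel 1 is pulled at time 8, and it shows $0$. At time $t'$ we have $x_1<0$ and $\mu_1=\eta^{n_1-n_2}>8\mu_2$. So channel 2 is pulled, and it shows $0$. Therefore time $\ell$ is a free step with $\xi=((0,n_1),(0,n_2))$.

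**Two-point argument.** Let $\alpha_\pm:=\alpha_0\pm\delta$. Let $\mathbf P_\pm$ be the joint laws of the trajectories and actions up to time $T$. The transition probabilities are Lipschitz in $\alpha$ and bounded away from $0$ and $1$, so $\mathrm{KL}(\mathbf P_-\|\mathbf P_+)=O(T\delta^2)$. By Pinsker's inequality, there is $c'>0$ such that the total variation distance is at most $\beta/2$ for $\delta=c'/\sqrt T$. Take $T$ large enough that $\alpha_\pm\in J$, Lemma C.3 applies, and $c\delta\le\Delta_0$.

Cut time into $\lfloor T/\ell\rfloor$ windows, and let $A$ be the last action of a given window. Under $\alpha_-$, the pseudo-regret of that window is at least $c\delta$ on $E\cap\{A\ne1\}$. Under $\alpha_+$, it is at least $c\delta$ on $E\cap\{A=1\}$. Moreover

$$\mathbf P_-(E,A\ne1)+\mathbf P_+(E,A=1)\ge\mathbf P_-(E)-\beta/2\ge\beta/2.$$

Summing over windows and using Proposition 1,

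$$\mathrm{Reg}(T;\theta_{\alpha_-})+\mathrm{Reg}(T;\theta_{\alpha_+})\ge\Big\lfloor\frac T\ell\Big\rfloor\frac{\beta c\delta}2-O(1)=\Omega(\sqrt T). \tag{C.6}$$

**Conclusion.** Let $G_k$ be the set of $\alpha$ such that $\mathrm{Reg}(T;\theta_\alpha)>\sqrt T/f(T)$ for some $T\ge k$. At fixed $T$, the regret is continuous in $\theta$, so $G_k$ is open. By (C.6) and $f\to\infty$, it meets every interval $J$. By Baire's theorem, $\bigcap_kG_k$ is a dense $G_\delta$ set. ∎

## Appendix D. Regret upper bound

### D.1 Proof of Proposition 4: Plans cover all instances

**Closedness.** Suppose that $\theta_k\to\theta$ in $\Theta$, and let $h_k$ be a bias function of $\theta_k$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a bias function of $\theta$, and the gaps converge with it. So fitting a given plan is a closed property.

**Triggers.** For a bias function $h$, let $I_{a,s}$ be the set of $y_b$ for which pulling $b$ has zero gap when $y_a=P_a^1(s)$. If $g>\omega_a$, then $\omega_b\in I_{a,s}$ for some $s$. Otherwise, pulling $a$ forever from such beliefs with $y_b=\omega_b$ would have zero gaps, and (1) would give $g=\omega_a$.

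Now let $\theta\notin\mathcal O_1\cup\mathcal O_2$. It is a limit of instances with $g>\max\{\omega_1,\omega_2\}$. If $\omega_a>\omega_b$, this follows from $\theta\notin\mathcal O_a$. If $\omega_1=\omega_2$, approximate $\theta$ by instances with the same means and $\lambda_1\ne0$. On those, one beats the common mean by repeating two steps: pull channel 1, then pull it again if its belief exceeds $\omega_1$, and channel 2 otherwise.

Passing to a subsequence, we obtain a bias function of $\theta$ and states $s_1,s_2$ with $\omega_b\in I_{a,s_a}$ for both $a$. These are the triggers.

**The table and (P1).** Let the table switch at $(a,s,s',m)$ if and only if $P_b^m(s')\in I_{a,s}$. All its actions have zero gap. As in Appendix A, the value of pulling $b$ is affine in $y_b$, and the value of pulling $a$ is convex in $y_b$. So $I_{a,s}$ is an interval. The sequence $P_b^m(s')$ is monotone along even $m$ and along odd $m$. Its membership in $I_{a,s}$ is thus eventually constant along each parity, which is (P1).

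**Property (P2).** Suppose that (P2) fails for $a$. Then $\lambda_b\ne0$, since otherwise $P_b^m(s')=\omega_b\in I_{a,s_a}$ and the table would switch from $a$ to $b$.

Start from the beliefs $(P_a^1(s_a),\omega_b)$. The strategy "pull $b$ once, then $a$ forever" has zero gaps, so $g=\omega_a$. Compare it with "pull $a$ forever". The expected rewards differ by exactly $\omega_b-P_a^1(s_a)$. On common trajectories, the beliefs after $T\ge2$ steps differ by at most $|\lambda_b|^T$. Letting $T\to\infty$ in (1) gives

$$\omega_b\ge P_a^1(s_a).$$

Now play in blocks of four steps, pulling $a$ except in two cases. At step 2, pull $b$ if step 1 showed $s_a$. At step 4, pull $b$ if it was pulled at step 2 and showed $1$, and step 3 showed $s_a$. In the stationary regime, these two pulls gain in conditional expectation, relative to pulling $a$,

$$\omega_b-P_a^1(s_a)\ge0\qquad\text{and}\qquad\omega_b+(1-\omega_b)\lambda_b^2-P_a^1(s_a)>0.$$

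The second pull has positive probability. So $g>\omega_a$, a contradiction. ∎

### D.2 Proof of Theorem 5: Instance-dependent regret upper bound

Fix $\theta$ and a horizon $T$. Constants may depend on $\theta$, but not on $T$ or on the initial beliefs. Let $\rho>0$ be the smallest transition probability of $\theta$. Every pull shows each state with conditional probability at least $\rho$.

The successive rewards of a type $(a,s,n)$ are independent Bernoulli variables of mean $P_a^n(s)$. There are at most $4T$ types and $T$ sample sizes. By Hoeffding's inequality, the event $\mathcal E$ that $\theta\in\mathcal C$ at all times has probability at least $1-8T^{-2}$. On $\mathcal E$,

$$\text{after survey }j,\text{ every point of }\mathcal C\text{ is within distance }r_j\text{ of }\theta. \tag{D.1}$$

**Lemma D.1 (Wrong dynamic plans are eliminated).** *Let $\pi_j$ be dynamic and $\theta\notin Z_j$. There is an $n$, independent of $T$, such that the probability that $\mathcal E$ holds and $\pi_j$ is run beyond stage $n$ is $O(1/T)$.*

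*Proof.* Let $d$ be the depth of $\pi_j$, and consider a stage $n\ge d+2$, run to completion.

*Frequent types.* A *visit* is a maximal sequence of consecutive pulls of one channel. Fix a channel $b$. For $s\in\{0,1\}$, let $M_s$ be the smallest $m$ such that the table switches at $(a,s'',s,m)$ for some $s''$. By (P1), either $M_s\le d+1$ or $M_s=\infty$. Set $\mathcal N_s:=\{1,\min\{M_s,n\}\}$.

The first pull of a visit to $b$ shows $s$ with probability at least $\rho$. The plan then either stays, which produces the type $(b,s,1)$, or leaves. If it leaves, it cannot return before the age reaches $\min\{M_s,n\}$, and it returns at that age with probability at least $\rho$. Hence:

$$\text{each visit to }b\text{ leads to a pull of type in }\{b\}\times\{s\}\times\mathcal N_s\text{ with conditional probability at least }\rho^2. \tag{D.2}$$

If $M_0=M_1=\infty$, every visit to $b$ that starts in the stage starts with a timeout. The tuple after its first pull is then $(b,s,s_a,2)$. By (P2), the table stays there for some $s$, and (D.2) remains true if we redefine $\mathcal N_s:=\{1\}$ for that $s$. So in all cases, at most one of $\mathcal N_0,\mathcal N_1$ contains $n$.

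*Counts.* Because of timeouts, the length of a visit is conditionally dominated by $n$ plus a geometric variable of parameter $\rho$. The stage lasts $n^2L$ steps. For large $n$, Chernoff's bound shows that it contains at least $\lfloor nL/4\rfloor$ visits, except with probability $e^{-\Omega(nL)}$. Visits alternate between the channels. By (D.2) and Azuma's inequality, except with probability $e^{-\Omega(nL)}$, every pair $(b,s)$ then has an age $m_s\in\mathcal N_s$ whose type has $\Omega(nL)$ samples. The constants here do not depend on $n$, so the failure probability is $O(1/T)$ for large $n$.

*Elimination.* Define

$$\Psi(\theta'):=\max_b\,\min_\Phi\big\|\Phi(p'_b,q'_b)-\Phi(p_b,q_b)\big\|,$$

where $\Phi$ ranges over the maps (2). Let $\bar\lambda<1$ bound $|\lambda_1|$ and $|\lambda_2|$ on the compact set $Z_j\cup\{\theta\}$. Replacing the age $n$ by $\infty$ changes a transition probability by at most $\bar\lambda^n$. So on $\mathcal E$ and the event above, every $\theta'\in Z_j\cap\mathcal C$ satisfies, at the end of the stage,

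$$\Psi(\theta')\le O(n^{-1/2})+2\bar\lambda^n. \tag{D.3}$$

By (D.1), such a $\theta'$ lies in the compact set $Z':=\{\theta'\in Z_j:\|\theta'-\theta\|\le r_j\}$. Since $\theta\notin Z_j$ and $Z_j\subset\mathcal S(d,r_j)$, the continuous function $\Psi$ is positive on $Z'$. It is therefore bounded below there by a positive constant. For large $n$, this contradicts (D.3) unless $Z_j\cap\mathcal C=\emptyset$. ∎

*Proof of Theorem 5.* Let $j^*$ be the first index with $\theta\in Z_{j^*}$. If $\pi_{j^*}$ is dynamic, compute gaps with a bias function through which it fits $\theta$. Otherwise use any bias function. Gaps are bounded, so events of probability $O(1/T)$ contribute $O(1)$ to the expected pseudo-regret. On $\mathcal E$, the algorithm never goes beyond $j^*$. We bound the contribution of each $j\le j^*$.

**Surveys (I).** Survey $j$ has expected length $O(L/(\rho r_j^2))=O(L)$.

**Static plans (II).** If $\theta$ is at distance more than $r_j$ from $Z_j$, the plan is not started on $\mathcal E$, by (D.1). Otherwise $\theta\in\mathcal O_a$, where $a$ is the channel of the plan. Pulling $a$ for $T$ steps earns $T\omega_a+O(1)=Tg+O(1)$, so its expected pseudo-regret is $O(1)$ by (1). Gaps are non-negative, so the same bound holds when the plan is stopped earlier.

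**Dynamic plans with $j<j^*$ (III).** By Lemma D.1, such a plan runs for a bounded number of stages, outside an event of probability $O(1/T)$. It contributes $O(L)$.

**The dynamic plan $j^*$ (IV).** Only timeouts can have a positive gap. At a timeout of stage $n$, the beliefs are within $|\lambda_b|^n$ of $(P_a^1(s_a),\omega_b)$, where switching has zero gap. Gaps are Lipschitz in the beliefs. So the contribution is at most

$$\sum_{n\ge1}n^2L\cdot O\big(\max\{|\lambda_1|,|\lambda_2|\}^n\big)=O(L).$$

**Conclusion.** A run with horizon $T$ has expected pseudo-regret $O(\log T)$, from any initial beliefs. The index $j^*$ and the bias function do not depend on the horizon. With restarts, the runs that begin by time $T\ge2$ have horizons $2^{2^k}\le T^2$. Their total expected pseudo-regret is $\sum_kO(2^k)=O(\log T)$, and Proposition 1 concludes the proof. ∎
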